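# Exact Step Size Conditions for a Sensitivity Estimate of a Linear Gaussian System

Claude

*Autonomous unpublished manuscript*

*Abstract*—The sensitivity of a steady-state performance is estimated from two continuous-time averages of length $T$, taken at parameters $\theta$ and $\theta+\Delta\theta$ with the same input. The system is a scalar linear filter driven by Gaussian white noise, with impulse response differentiable in $\theta$ in the $L^2$ sense. The performance function may jump, and its variation grows at most polynomially. It is shown that the estimate converges for all such systems and functions if and only if $\liminf T/\log(1/\Delta\theta)>0$. If the spectral density decays like $|\nu|^{-\alpha}$ with $\alpha\ne3$, no relation between $T\to\infty$ and $\Delta\theta\to0$ is needed. If it is asymptotic to a multiple of $|\nu|^{-3}$, and the performance is a step function with nonzero sensitivity, the exact condition is $T/\sqrt{\log(1/\Delta\theta)}\to\infty$. The limit law on the boundary of this last condition is found.

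## I. INTRODUCTION

Let $x(\theta,t)$ be the stationary output of a stochastic system, and let $J(\theta)=E\,L[x(\theta,t)]$. Cao [1] compared three estimates of $\partial J/\partial\theta$. Estimate 1 averages the sample derivative. It is identically zero when $L$ is a step function. The natural substitute is estimate 2,

$$
\left(\frac{\Delta J}{\Delta\theta}\right)_{T,2}=\frac1{T\Delta\theta}\int_0^T\{L[x(\theta+\Delta\theta,t)]-L[x(\theta,t)]\}\,dt,\tag{1}
$$

in which both trajectories have the same input. For discontinuous $L$, the analysis in [1] leads to the condition $T\Delta\theta\to\infty$ on the path along which $(\Delta\theta,T)\to(0,\infty)$.

That condition is derived from assumptions on the jump events. However, the first model proposed in [1] for the process itself is a shaping filter driven by a Wiener process. This paper asks: *along which paths does estimate 2 converge, whatever the shaping filter may be?*

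The answer is that $\Delta\theta$ may be exponentially small in $T$, and no smaller. Among power-law spectra, a restriction arises for just one exponent. Both rougher and smoother processes allow every path, while a spectrum decaying as $|\nu|^{-3}$ does not.

Most later work concerns other situations. Common random numbers with independent replications are analyzed in [2], [3]. Long-run estimates for diffusions with smooth performance functions are treated in [4], [5].

The closest results concern occupation times. Berman [6] gave a second moment condition for a Gaussian process to have a local time. Related calculations give the variance of continuous-time density estimates with bandwidth $\Delta$. It is of order $1/T$ under the condition of Castellana and Leadbetter [7], and of order $T^{-1}\log(1/\Delta)$ for the differentiable processes of Sköld and Hössjer [8]. Our Theorem 1b) adapts this classical argument. In the negative direction, Lifshits [9] found "almost smooth" stationary Gaussian processes with no local time. This is the fixed-$T$ precursor of the failures proved here.

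A large variance does not prevent convergence in probability, and the absence of a local time does not say how long a run is needed. To our knowledge, the exact path conditions and the limit law in Theorems 2 and 3 are new.

Section II defines the systems and reduces (1) to an occupation functional. Section III proves the convergence results, and Section IV gives an example. Two Gaussian calculations are placed in the Appendix.

## II. THE SYSTEM AND THE ESTIMATE

Let $w$ be a two-sided standard Wiener process. By a *linear system* we mean

$$x(\theta,t)=\int_{-\infty}^t g(\theta,t-t')\,dw(t'),$$

where the real impulse response $g(\theta,\cdot)\in L^2(0,\infty)$ is nonzero, and differentiable in $\theta$ in $L^2$ norm, at the nominal parameter. Measurable versions are used throughout. At the nominal parameter, write $x(t)=x(\theta,t)$ and

$$r(t)=E\,x(0)x(t)=\int e^{j\nu t}\Phi(\nu)\,d\nu,\qquad \sigma^2(t)=E[x(t)-x(0)]^2 .$$

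Here $j^2=-1$, and $\Phi=|G(j\nu)|^2/2\pi$ if $G$ is the transfer function.

*Definition:* $L$ is *admissible* if it is left continuous and its variation on $[-a,a]$ is bounded by a polynomial in $a$. A *path* is a sequence $(\Delta_n,T_n)\to(0,\infty)$ with $0<\Delta_n<1$.

We write $\Delta$ for $\Delta\theta$, usually omit $n$, and put $\Lambda=\log(1/\Delta)$. The letter $C$ denotes constants independent of $n$. For admissible $L$, the performance $J$ is a smooth function of $\|g(\theta,\cdot)\|^2$. Hence $\partial J/\partial\theta$ exists, and the mean of (1) converges to it.

It will be useful to let the filter vary with $n$. Let $x_n,y_n$ be the outputs, for the same $w$, of real kernels $g_n\to g\neq0$ and $h_n\to h$ in $L^2(\mathbb R)$. These kernels need not be causal. Let $x,y$ be the outputs of $g,h$. Fix a level $a$. Let $p$ be the density of $x(0)$, and let $Y$ have the Gaussian conditional law of $y(0)$ given $x(0)=a$. For $F:\mathbb R^2\to\mathbb R$ define

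$$Z_t=\frac1\Delta F\left(\frac{x_n(t)-a}{\Delta},\,y_n(t)\right),\qquad W(F)=\frac1T\int_0^TZ_t\,dt,$$

$$\bar F(\eta)=\int F(\xi,\eta)\,d\xi,\qquad M(F)=p(a)E\bar F(Y).$$

For a fixed linear system we take $x_n=x$ and $y_n(t)=[x(\theta+\Delta,t)-x(t)]/\Delta$, so that $y=\partial x/\partial\theta$. Estimate 2 for $L=1\{x>a\}$ is then $W(F_*)$, where

$$F_*(\xi,\eta)=1\{\xi+\eta>0\}-1\{\xi>0\},\qquad \bar F_*(\eta)=\eta .$$

Let $C_c$ denote the continuous functions on $\mathbb R^2$ with compact support.

**Lemma 1:**

a) Suppose $F$ is bounded, measurable, continuous off the lines $\xi=0$ and $\xi+\eta=0$, and zero for $|\xi|>|\eta|+K$, for some $K$. Then $EW(F)\to M(F)$.

b) For every $\epsilon>0$ there is $F\in C_c$ with $\lim EW(|F-F_*|)=M(|F-F_*|)<\epsilon$.

c) For large $n$, $EW(|F_*|)\le Ce^{-a^2/C}$ simultaneously for all $a$.

*Proof:* Write $y_n(0)=\alpha_nx_n(0)+\beta_nN$, where $N$ is standard normal and independent of $x_n(0)$. The coefficients $\alpha_n$ and $\beta_n\geq0$ converge. If $p_n$ is the density of $x_n(0)$, then

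$$EW(F)=E\int p_n(a+\Delta\xi)\,F\big(\xi,\alpha_n(a+\Delta\xi)+\beta_nN\big)\,d\xi .$$

For large $n$ the integrand is bounded and vanishes unless $|\xi|\le C(1+|N|)$. Dominated convergence gives a). Part b) follows because $C_c$ is dense in $L^1(d\xi\otimes\text{law of }Y)$.

For c), put $R=|x_n(0)|+|N|$. If $Z_0\ne0$, then $|x_n(0)-a|\le C\Delta R$, and so $|a|\le CR$. On $\{i-1\le R<i\}$ this confines $(x_n(0),N)$ to a set of area at most $C\Delta i^2$, where its density is at most $Ce^{-i^2/C}$. Sum over the positive integers $i\ge|a|/C$. ∎

In particular, $\partial J/\partial\theta=p(a)EY$ for $L=1\{x>a\}$.

For distinct times, $(x_n(t_1),\dots,x_n(t_k))$ has a density $q$, because the spectrum is absolutely continuous. Conditioning gives

$$E\prod_{i=1}^kZ_{t_i}=\int q(a+\Delta\xi_1,\dots,a+\Delta\xi_k)\,E\Big[\prod_iF(\xi_i,y_n(t_i))\,\Big|\,x_n(t_i)=a+\Delta\xi_i,\ i\le k\Big]d\xi .\tag{2}$$

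## III. CONVERGENCE OF THE ESTIMATE

### A. Sufficient Conditions

Fix a linear system and a nonnegative $F\in C_c$. We have $|r(t)|<r(0)$ for $t\neq0$, and $r(t)\to0$ at infinity. Thus the density of $(x(0),x(t))$ is at most $C/\sigma(t)$, and $\sigma$ is bounded away from zero for $|t|\ge1$. By (2), $EZ_0Z_t\le C/\sigma(t)$. Also $Z_t\le C/\Delta$ and $EZ_0\le C$. Therefore

$$EZ_0Z_t\le \frac{C}{\sigma(t)+\Delta}.\tag{3}$$

As $n$ and $|t|$ tend to infinity, the covariances between $(x(0),y_n(0))$ and $(x(t),y_n(t))$ vanish. Hence (2) gives $EZ_0Z_t\to M(F)^2$. Together with (3), this yields

$$\frac1{T^2}\iint_{[0,T]^2,\ |t-t'|\ge1}EZ_tZ_{t'}\,dt\,dt'\to M(F)^2.\tag{4}$$

The remaining pairs of times are controlled by

$$I(\Delta)=\int_0^1\frac{dt}{\sigma(t)+\Delta}.$$

**Theorem 1:** For a linear system and an admissible $L$, estimate 2 converges in mean to $\partial J/\partial\theta$ along a path if either

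a) $\int\nu^2\Phi(\nu)\,d\nu<\infty$; or

b) $I(\Delta)/T\to0$.

*Proof:* Estimate 2 is the integral of $W(F_*)$ over levels $a$ with respect to $dL(a)$, and its mean converges to $\partial J/\partial\theta$. By Lemma 1c) and dominated convergence, it suffices to prove $W(F_*)\to M(F_*)$ in mean at each level. By Lemma 1b) and linearity, we may replace $F_*$ by a nonnegative $F\in C_c$. Write $M=M(F)$.

Under b), (3) and (4) give $EW(F)^2\to M^2$. Since $EW(F)\to M$, the assertion follows.

Under a), we truncate. Let $A_i=\int_i^{i+1}Z_t\,dt$. We may take $T$ to be an integer, at a cost of $O(1/T)$ in mean. Put

$$W'=\frac1T\sum_{i=0}^{T-1}\min(A_i,A),\qquad \delta(A)=\limsup_nE(A_0-A)^+ .$$

Pairs of indices differing by at most one contribute at most $3A^2/T$ to $EW'^2$. Thus (4) gives $\limsup EW'^2\le M^2$. Also $\limsup E|W(F)-W'|\le\delta(A)$, and hence $\limsup E(W'-M)^2\le2M\delta(A)$. It remains to show that $\delta(A)\to0$ as $A\to\infty$.

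We use the grid approximation familiar from proofs of Rice's formula. The process $x$ has an absolutely continuous version, and $x'(t)$ is a nondegenerate Gaussian variable independent of $x(t)$. Choose $K$ so that $F=0$ for $|\xi|>K$, and put $\epsilon=K\Delta$. For $b>0$,

$$A_0\le C(B+V/b),$$

where

$$B=\frac1\epsilon\int_0^11\{|x-a|\le\epsilon,\ |x'|<b\}\,dt,\qquad V=\frac1\epsilon\int_0^11\{|x-a|\le\epsilon\}|x'|\,dt .$$

Here $EB\le Cb$ and $EV\to2p(a)E|x'(0)|$. For an integer $l$, let

$$V_l=\frac1\epsilon\sum_{i=1}^l\left|\int_{(i-1)/l}^{i/l}1\{|x-a|\le\epsilon\}\,x'\,dt\right|.$$

The $i$th absolute value is the length of the part of $[a-\epsilon,a+\epsilon]$ lying between $x((i-1)/l)$ and $x(i/l)$. Consequently $V_l\le\min(V,2l)$, and

$$\lim_nEV_l=2l\,P\{a\text{ lies between }x(0)\text{ and }x(1/l)\}.$$

Apply Lemma 1a) to $|F_*|$, with step $1/l$ and second process $l[x(t+1/l)-x(t)]$. It shows that the last expression tends to $2p(a)E|x'(0)|$ as $l\to\infty$. For $A\ge2Cl/b$ we have $(A_0-A)^+\le CB+C(V-V_l)/b$. Letting $l\to\infty$ and then $b\to0$ completes the proof. ∎

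**Corollary:** Suppose $\Phi(\nu)$ lies between two positive multiples of $|\nu|^{-\alpha}$ for large $|\nu|$, where $\alpha>1$ and $\alpha\ne3$. Then, for admissible $L$, estimate 2 converges in mean to $\partial J/\partial\theta$ along every path. This includes every rational spectrum.

*Proof:* If $\alpha>3$, use a). If $\alpha<3$, then for small $t$,

$$\sigma^2(t)=4\int\sin^2(\nu t/2)\Phi(\nu)\,d\nu\ge C^{-1}\int_{1/t}^{2/t}\Phi(\nu)\,d\nu\ge C^{-1}t^{\alpha-1}.$$

Thus $I(\Delta)$ is bounded. A rational spectrum has even $\alpha$. ∎

### B. Spectra with Inverse Cube Decay

We return to the sequence $(x_n,y_n)$, and denote the spectral density of $x_n$ by $\Phi_n$. Let $\kappa=\kappa_n>0$ be bounded, with $\kappa\Lambda\to\infty$. Assume that, for a fixed $\nu_0>0$,

$$\Phi_n(\nu)\ge C^{-1}(\nu^{-4}+\kappa|\nu|^{-3}),\qquad|\nu|\ge\nu_0,\tag{5}$$

$$\int\Big|\nu^2\Phi_n(\nu)-\frac{\kappa}{2|\nu|}1\{|\nu|\ge1\}\Big|\min\{1,(\Delta\nu)^{-2}\}\,d\nu=o(\kappa\Lambda).\tag{6}$$

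A fixed spectrum with $|\nu|^3\Phi(\nu)\to\kappa/2>0$ satisfies both conditions. The relevant time scale will be

$$\tau=\sqrt{\Lambda/\kappa}.$$

Consider times $t_1<\dots<t_k$ whose gaps $d_i=t_{i+1}-t_i$ all exceed $\Delta$. Call a gap *short* if $d_i<1$. The other gaps divide the times into $m$ *clusters*, of sizes $k_1,\dots,k_m$. For a short gap, write

$$d_i=\Delta^{v_i},\quad0<v_i<1,\qquad D_i=\frac{x_n(t_{i+1})-x_n(t_i)}{d_i}.$$

Let $U\in\mathbb R^k$ consist of the values of $x_n$ at the first points of the clusters, followed by the normalized slopes $D_i/\sqrt{\kappa\Lambda}$. For a vector $v$, define the symmetric matrix

$$\Gamma(v)_{ii'}=\min(v_i,v_{i+1},\dots,v_{i'}),\qquad i\le i' .$$

**Lemma 2:** Assume (5) and (6).

a) Fix the cluster sizes and the $v_i$. Let $n$ and the distances between clusters tend to infinity. Then the covariance of $(U,y_n(t_1),\dots,y_n(t_k))$ converges, and the limiting Gaussian vector has the following structure.

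- Different clusters are independent.
- Within a cluster all $y$-values coincide. Together with the first $x$-value, they form a copy of $(x(0),y(0))$.
- The normalized slopes of a cluster are independent of this pair. Their covariance is $\Gamma$, evaluated at the $v_i$ of that cluster.

b) Let $0=v_{(0)}<v_{(1)}<\dots<v_{(k-m)}$ be the ordered $v_i$, assumed distinct. For each $k$, uniformly in $n$ and in the times,

$$\det\operatorname{Cov}U\ge C^{-1}\prod_{i=1}^{k-m}(v_{(i)}-v_{(i-1)}).$$

The proof is given in the Appendix.

Put $\mu_1=1$ and

$$\mu_k=(2\pi)^{-(k-1)/2}\int_{(0,1)^{k-1}}[\det\Gamma(v)]^{-1/2}dv .$$

If $v_i$ is the smallest coordinate, the $i$th row of $\Gamma(v)$ is constant. Subtracting it from the other rows gives

$$\det\Gamma(v)=v_i\,\det\Gamma(v_1-v_i,\dots,v_{i-1}-v_i)\,\det\Gamma(v_{i+1}-v_i,\dots,v_{k-1}-v_i).$$

Empty determinants equal one. Thus $\Gamma(v)$ is nonsingular when the coordinates are distinct, and scaling gives

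$$\mu_k=\int_0^1\frac{(1-v)^{(k-2)/2}}{\sqrt{2\pi v}}\,dv\ \sum_{i=1}^{k-1}\mu_i\mu_{k-i},\qquad k\geq 2.\tag{7}$$

In particular $\mu_2=\sqrt{2/\pi}$. The integral in (7) is less than one, so comparison with the Catalan numbers gives $\mu_k\le4^k$.

**Lemma 3:** Assume (5), (6), and $T/\tau\to c\in(0,\infty)$. For $F\in C_c$, the $k$th cumulant of $W(F)$ tends to

$$k!\,\mu_k\,c^{1-k}p(a)\,E\bar F(Y)^k .$$

*Proof:* By the relation between moments and cumulants, we must show

$$EW(F)^k\to k!\sum_{m=1}^k\frac1{m!}\sum_{\substack{k_1+\dots+k_m=k\\k_l\ge1}}\ \prod_{l=1}^m\mu_{k_l}c^{1-k_l}p(a)E\bar F(Y)^{k_l}.\tag{8}$$

We use induction on $k$, for all $F\in C_c$ at once. The left side is $k!T^{-k}$ times the integral of (2) over $0<t_1<\dots<t_k<T$.

If some $d_i\le\Delta$, bound $|Z_{t_{i+1}}|$ by $C/\Delta$ and integrate out $t_{i+1}$. Such times contribute at most $CT^{-1}EW(|F|)^{k-1}$. This tends to zero by the induction hypothesis.

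For the remaining times, fix the cluster sizes. Write the first points of the clusters as $Tz_1<\dots<Tz_m$. If $q_U$ is the density of $U$, then at corresponding points

$$dt=T^m\,dz\prod_{\rm short}\Lambda d_i\,dv_i,\qquad q=q_U\Big/\prod_{\rm short}d_i\sqrt{\kappa\Lambda}.$$

These cluster sizes therefore contribute

$$k!\,(\tau/T)^{k-m}\iiint q_U(U_\xi)\,E\Big[\prod_iF(\xi_i,y_n(t_i))\,\Big|\,U=U_\xi\Big]\,d\xi\,dv\,dz,\tag{9}$$

where $U_\xi$ is the value of $U$ when $x_n(t_i)=a+\Delta\xi_i$ for all $i$.

The variable $\xi$ ranges over a fixed compact set. The domain of $(z,v)$ is contained in $\{0<z_1<\dots<z_m<1\}\times(0,1)^{k-m}$, and it contains each point of that set for large $n$. By Lemma 2b), the integrand is bounded by the integrable function $C\prod(v_{(i)}-v_{(i-1)})^{-1/2}$.

Now fix $(\xi,v,z)$ with distinct $v_i$. Since $\Delta/d_i\to0$, the first $m$ coordinates of $U_\xi$ tend to $a$ and the others tend to zero. By Lemma 2a), $\operatorname{Cov}U$ has a nonsingular limit. Thus both the Gaussian density and the Gaussian conditional law in (9) converge. The limit of the integrand, integrated over $\xi$, is

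$$\prod_{l=1}^mp(a)\,(2\pi)^{-(k_l-1)/2}[\det\Gamma(v^{l})]^{-1/2}\,E\bar F(Y)^{k_l},$$

where $v^l$ lists the $v_i$ of cluster $l$. Dominated convergence gives (8), since the $z$-simplex has volume $1/m!$. ∎

Next we identify the law with these cumulants. Apply Lemma 3 to a fixed inverse cube spectrum, with $y_n=0$, $F\ge0$, and $\bar F(0)=1$. Since $\mu_k\le4^k$, the method of moments shows that $cW(F)$ converges to a nonnegative variable. For $|\lambda|<1/4$, its Laplace transform is $\exp\{-cp(a)\psi(\lambda)\}$, where

$$\psi(\lambda)=-\sum_{k\ge1}\mu_k(-\lambda)^k .$$

These laws are determined by their moments, so they form a convolution semigroup in $c>0$. By the Lévy–Khintchine formula, $\psi$ extends to $\operatorname{Re}\lambda\ge0$ as

$$\psi(\lambda)=b\lambda+\int_0^\infty(1-e^{-\lambda\zeta})\,\Pi(d\zeta),\qquad b\ge0 .$$

Since $\psi'(0)=1$, we have $|\psi(\lambda)|\le|\lambda|$ there. For small $\lambda>0$, (7) says that

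$$\psi(\lambda)=\lambda-\int_0^1\frac{\psi(\lambda\sqrt{1-v})^2}{(1-v)\sqrt{2\pi v}}\,dv .$$

Both sides are analytic for $\operatorname{Re}\lambda>0$, so the identity holds for all $\lambda>0$. Writing $\psi(\lambda)=\lambda u(\lambda^2)$ turns it into the fractional Riccati equation

$$u(z)=1-\int_0^z\frac{u(z')^2}{\sqrt{2\pi(z-z')}}\,dz' .\tag{10}$$

Because $u\ge b\geq 0$, (10) gives $1\ge b^2\sqrt{2z/\pi}$ for all $z$. Hence $b=0$, and

$$\int_0^\infty(1-e^{-\lambda\zeta})\Pi(d\zeta)=\lambda u(\lambda^2),\qquad\int\zeta^k\,\Pi(d\zeta)=k!\,\mu_k,\qquad \lim_{\lambda\to\infty}\frac{\psi(\lambda)}{\lambda}=0.\tag{11}$$

The measure $\Pi$ does not depend on the system.

Let $\{\zeta_i\}$ be a Poisson process on $(0,\infty)$ with intensity $c\,p(a)\Pi$. Let $Y_i$ be independent copies of $Y$, independent also of $\{\zeta_i\}$. Define

$$S_c=\frac1c\sum_i\zeta_iY_i\quad(c>0),\qquad S_0=0 .$$

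The series converges absolutely, since $\int\zeta\,\Pi(d\zeta)=1$.

**Lemma 4:** Assume (5), (6), and $T/\tau\to c\in[0,\infty)$. Then $W(F_*)\to S_c$ in distribution.

*Proof:* Let $c>0$ and $F\in C_c$. By (11), $S(F)=c^{-1}\sum\zeta_i\bar F(Y_i)$ has the cumulants of Lemma 3, and its moment generating function is finite near zero. Hence $W(F)\to S(F)$ in distribution. Also $E|S(F)-S_c|\le M(|F-F_*|)$. Lemma 1b) now gives the assertion.

Let $c=0$, and take $F\ge0$ in $C_c$. For $c'>0$, let $W'$ be $W(F)$ computed with run length $T'=\lceil c'\tau/T\rceil T$. Then $T'/\tau\to c'$, and $W'$ is an average of variables distributed as $W(F)$. Convexity and the preceding paragraph give

$$\liminf Ee^{-W(F)}\ge\lim Ee^{-W'}\ge\exp\{-c'p(a)\,\psi(\sup\bar F/c')\}.$$

By (11), the right side tends to one as $c'\to0$. Thus $W(F)\to0$ in probability. Linearity and Lemma 1b) extend this to $F_*$. ∎

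**Theorem 2:** Consider a linear system with $|\nu|^3\Phi(\nu)\to\kappa/2\in(0,\infty)$, and let $L=1\{x>a\}$. Suppose that along a path

$$T\sqrt{\kappa/\log(1/\Delta\theta)}\to c .$$

1) If $c=\infty$, estimate 2 converges in mean to $\partial J/\partial\theta$.

2) If $0<c<\infty$, it converges in distribution to $S_c$. This limit has mean $\partial J/\partial\theta$ and variance $\sqrt{8/\pi}\,p(a)EY^2/c$.

3) If $c=0$, it converges in probability to zero.

Consequently, if $\partial J/\partial\theta\ne0$, estimate 2 converges in probability to $\partial J/\partial\theta$ along a path if and only if $T/\sqrt{\log(1/\Delta\theta)}\to\infty$.

*Proof:* For small $t$,

$$\sigma^2(t)\ge C^{-1}t^2\int_{|\nu|\le1/t}\nu^2\Phi(\nu)\,d\nu\ge C^{-1}t^2\log(1/t).$$

Hence $I(\Delta)=O(\sqrt\Lambda)$, and Theorem 1b) gives 1). Parts 2) and 3) follow from Lemma 4 and (11). If $\partial J/\partial\theta=p(a)EY\neq0$, then no $S_c$ with finite $c$ equals this constant almost surely. Passing to subsequences proves the last statement. ∎

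### C. Paths Valid for All Linear Systems

A fixed inverse cube spectrum requires $T$ to exceed $\sqrt{\Lambda/\kappa}$. A weak inverse cube component, with small $\kappa$, requires a longer run, provided that $\kappa\Lambda$ is still large. This observation determines the worst case.

**Theorem 3:** For any path, the following are equivalent.

1) $\liminf T/\log(1/\Delta\theta)>0$.

2) Estimate 2 converges in mean to $\partial J/\partial\theta$ for every linear system and every admissible $L$.

3) Estimate 2 converges in probability to $\partial J/\partial\theta$ for $L=1\{x>1\}$ and every linear system of the form $x(\theta,t)=\theta x(t)$, at $\theta=1$.

*Proof:* *Sufficiency:* Assume 1). If $\int\nu^2\Phi<\infty$, Theorem 1a) applies. Otherwise, Fatou's lemma gives $\sigma(t)/t\to\infty$ as $t\to0$. For every $K>0$ we then have

$$I(\Delta)\le K^{-1}\log(1+K/\Delta)+C_K .$$

Thus $I(\Delta)=o(\Lambda)$, and Theorem 1b) applies. This proves 2), which implies 3).

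*Necessity:* Suppose 1) fails. After passing to a subsequence, $T_n/\Lambda_n\to0$. Consider the complete metric space

$$\mathcal S=\{\Phi\in L^1(\mathbb R):\ \Phi\text{ is even},\ \Phi(\nu)\ge(1+\nu^2)^{-2}\text{ a.e.}\}.$$

Every $\Phi\in\mathcal S$ satisfies $\int(1+\nu^2)^{-1}\log\Phi(\nu)\,d\nu>-\infty$. By the Paley–Wiener factorization theorem, it is the spectrum of a real causal filter. It therefore defines a system as in 3), and for this system $\partial J/\partial\theta=p(1)>0$.

Let $e_n(\Phi)$ be the expectation of the minimum of one and estimate 2, at the $n$th point of the path. The estimate is nonnegative, and its law depends only on $\Phi$. We may thus compute $e_n$ using the noncausal kernel with Fourier transform $\sqrt{2\pi\Phi}$.

This kernel is an $L^2$-continuous function of $\Phi\in\mathcal S$. Since $x(0)$ has a density, both indicators in (1) are continuous in mean as functions of $\Phi$. Hence $e_n$ is continuous, and the sets

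$$O_N=\{\Phi\in\mathcal S:\ e_n(\Phi)<1/N\text{ for some }n\ge N\}$$

are open.

We show that they are dense. The spectra $\Phi_0\in\mathcal S$ with $\int\nu^2\Phi_0<\infty$ are dense, as is seen by replacing a spectrum by $(1+\nu^2)^{-2}$ outside a large interval. For such a $\Phi_0$, put

$$\kappa_n=1/T_n,\qquad\Phi_n(\nu)=\Phi_0(\nu)+\frac{\kappa_n}{2|\nu|^3}1\{|\nu|\ge1\}.$$

Then $\Phi_n\to\Phi_0$ in $\mathcal S$, and $\kappa_n\Lambda_n\to\infty$. Condition (5) holds with $\nu_0=1$. The integral in (6) is at most $\int\nu^2\Phi_0$, so (6) also holds. Finally,

$$T_n/\tau_n=\sqrt{T_n/\Lambda_n}\to0 .$$

Lemma 4, with $y_n=x_n$, gives $e_n(\Phi_n)\to0$. Thus $\Phi_n\in O_N$ for large $n$, and $O_N$ is dense.

By Baire's theorem, $\bigcap_NO_N$ is dense in $\mathcal S$. For each spectrum in this intersection, estimate 2 tends to zero in probability along a subsequence. Therefore 3) fails. ∎

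### D. Discussion

The argument for the necessity of $T\Delta\theta\to\infty$ in [1, Theorem 2] requires a jump event to persist for a time that does not shrink with $\Delta\theta$. This is not so for a shaping filter. For example, in the systems of Theorem 3, part 3), the conditional probability of a jump at time $t$, given one at time zero, is $O(\Delta\theta/\sigma(t))$.

The exact time integral is essential here. If it is replaced by a sum with a fixed sampling interval, then for a step function the expected number of nonzero terms is $O(T\Delta\theta)$. The estimate then tends to zero whenever $T\Delta\theta\to0$.

For $x(\theta,t)=\theta x(t)$ and $L=1\{x>1\}$, estimate 2 is $(1+\Delta\theta)^{-1}$ times the histogram estimate of the density of $x$ on the bin $(1/(1+\Delta\theta),1]$. Theorems 2 and 3 therefore also give exact bin width conditions for this density estimate.

Lemma 2 suggests why the exponent three is exceptional. Viewed on a logarithmic scale of resolution, the slope of the trajectory moves like a Brownian motion. Each return of the slope to zero allows a level crossing to split or disappear, so the occupation time collects in rare large clusters. In agreement with this picture, (10) is, up to normalization, the equation for the total mass of the super-Brownian motion with a single point catalyst of Dawson and Fleischmann [10]. The proofs do not use this interpretation.

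## IV. AN EXAMPLE

The system $dx=-\alpha x\,dt+dw$ studied in [1] has a rational spectrum. By the Corollary, estimate 2 converges along every path, for a step performance as well as for a quadratic one.

Now consider the filters

$$G(s,\theta)=\frac{\theta}{(s+1)^\beta},\qquad\beta>\tfrac12,$$

at $\theta=1$, with $L=1\{x>1\}$. If $\beta\neq3/2$, estimate 2 again converges along every path.

If $\beta=3/2$, then $\Phi(\nu)=(2\pi)^{-1}(1+\nu^2)^{-3/2}$. Hence $r(0)=\kappa=1/\pi$, $Y=1$, and

$$\partial J/\partial\theta=p(1)=e^{-\pi/2}/\sqrt2 .$$

Take $\Delta\theta=\exp(-T^\gamma)$. Theorem 2 gives the following limits.

| Path | Limit of estimate 2 |
|---|---|
| $0<\gamma<2$ | $e^{-\pi/2}/\sqrt2$, the true sensitivity |
| $\gamma=2$ | $S_{1/\sqrt\pi}$, with the correct mean and variance $2e^{-\pi/2}$ |
| $\gamma>2$ | $0$, the value of estimate 1 |

## V. CONCLUSION

For scalar linear Gaussian systems and admissible performance functions, the paths along which the common-input estimate always converges are exactly those with $\liminf T/\log(1/\Delta\theta)>0$. Rational spectra, and power-law spectra with exponent other than three, allow every path. For an inverse cube spectrum and a step performance, the estimate passes from zero to the true sensitivity as $T$ crosses the scale $\sqrt{\log(1/\Delta\theta)}$. The intermediate laws are Poisson sums determined by (10) and (11). Systems with nonlinear dynamics, and performance functions of several outputs, are not covered by these results.

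## APPENDIX

### A. Proof of Lemma 2a)

Let $I_i=[t_i,t_{i+1}]$ be a short gap, and put $\phi_i(\nu)=d_i^{-1}\int_{I_i}e^{j\nu t}dt$. Since $d_i>\Delta$, we have $|\phi_i(\nu)|\le2\min\{1,1/(\Delta|\nu|)\}$. By (6),

$$\operatorname{Cov}(D_i,D_{i'})=\int\phi_i\overline{\phi_{i'}}\,\nu^2\Phi_n\,d\nu=\kappa\int_1^\infty\operatorname{Re}(\phi_i\overline{\phi_{i'}})\frac{d\nu}\nu+o(\kappa\Lambda).$$

Uniformly in $t\neq0$,

$$\int_1^\infty\frac{\cos\nu t}{\nu}\,d\nu=\log^+\frac1{|t|}+O(1).$$

The truncated integrals are bounded in absolute value by $\log^+(1/|t|)+C$, so the order of integration may be exchanged. The integral multiplying $\kappa$ is therefore the average of $\log^+(1/|t-t'|)$ over $I_i\times I_{i'}$, up to $O(1)$.

Let $\delta$ be the diameter of $I_i\cup I_{i'}$. Either the two intervals are at distance at least $\delta/3$, or one of them has length at least $\delta/3$. In both cases the average of the nonnegative function $\log(\delta/|t-t'|)$ is bounded. Thus

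$$\frac{\operatorname{Cov}(D_i,D_{i'})}{\kappa\Lambda}=\frac{\log^+(1/\delta)}\Lambda+o(1).$$

Within a cluster, $\delta=d_i+\dots+d_{i'}$, so the limit is $\min(v_i,\dots,v_{i'})$. For different clusters, $\delta\ge1$ and the limit is zero.

Next, split the spectral integral for $\operatorname{Cov}(D_i,y_n(t))$ at $|\nu|=R$. The Cauchy–Schwarz inequality gives, for every $t$,

$$|\operatorname{Cov}(D_i,y_n(t))|\le CR+(\operatorname{Var}D_i)^{1/2}\Big(\int_{|\nu|>R}|\hat h_n|^2d\nu\Big)^{1/2}.$$

Divide by $\sqrt{\kappa\Lambda}$, let $n\to\infty$, and then let $R\to\infty$. Since $h_n$ converges in $L^2$, the limit is zero. The same holds with $x_n$ in place of $y_n$.

Finally, the covariance functions of $(x_n,y_n)$ converge uniformly to those of $(x,y)$, which are continuous and vanish at infinity. The diameter of each cluster tends to zero, and the distances between clusters tend to infinity. This gives the remaining covariances. ∎

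### B. Proof of Lemma 2b)

This is a logarithmic form of Berman's local nondeterminism [11]. We bound conditional variances by means of test functions, following a standard Fourier method in that subject (see [12]).

For real $\alpha_1,\dots,\alpha_k$, put $Q(\nu)=\sum\alpha_ie^{j\nu t_i}$ and

$$\mathcal V=\operatorname{Var}\sum\alpha_ix_n(t_i)=\int|Q|^2\Phi_n\,d\nu .$$

The Turán–Nazarov inequality [13] states that, for an interval $I$ and a measurable $E\subset I$ of positive measure,

$$\sup_I|Q|\le(C_0|I|/|E|)^{k-1}\sup_E|Q|,$$

where $C_0$ is an absolute constant. Take $I=[-\nu_0,2\nu_0]$. Let $E$ be the part of $[\nu_0,2\nu_0]$ on which $|Q|^2$ is at most twice its average over that interval. Then $|E|\ge\nu_0/2$, and so

$$\int_{-\nu_0}^{\nu_0}|Q|^2\le C\int_{\nu_0}^{2\nu_0}|Q|^2 .$$

Together with (5) and the boundedness of $\kappa$, this gives

$$\mathcal V\ge C^{-1}\int|Q|^2\{(1+|\nu|)^{-4}+\kappa(1+|\nu|)^{-3}\}\,d\nu .$$

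For a smooth function $\chi$ with compact support, write $\|\chi\|_s^2=\int(1+|\nu|)^{2s}|\hat\chi|^2d\nu$. Fourier inversion and the Cauchy–Schwarz inequality yield

$$\Big|\sum\alpha_i\chi(t_i)\Big|^2\le C\,\mathcal V\,\min\{\|\chi\|_2^2,\ \kappa^{-1}\|\chi\|_{3/2}^2\}.\tag{12}$$

The determinant of $\operatorname{Cov}U$ is a product of successive conditional variances. We take the first values of the clusters first, and then the slopes in decreasing order of gap length.

*The first values.* Choose a smooth $\omega_l$ equal to one on the convex hull of cluster $l$, and zero at distance at least $1/2$ from it. The hull has length less than $k$. We may therefore arrange that $\omega_l$, its first two derivatives, and $\|\omega_l\|_2$ are bounded by $C$. Apply (12) with $\chi=\omega_l$. It shows that each first value has conditional variance at least $C^{-1}$ given the other first values.

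*The slopes.* Consider a short gap $I=[t_0,t_0+d]$. Let $d^*$ be the length of the preceding gap in our order, with $d^*=1$ if there is none. Put $N=1+\lfloor\log_2(d^*/d)\rfloor$. By the slope of a function on a gap we mean its difference quotient across that gap. We construct $\chi$ such that

- its slope on $I$ is one;
- its slope on every preceding short gap is zero;
- it vanishes at the first point of every cluster;
- $\|\chi\|_{3/2}^2\le C/N$.

Fix a smooth $\rho$ with compact support and $\rho(t)=t$ on $[-1,1]$. Set $e_i=2^id$ and

$$\chi_0(t)=\frac1N\sum_{i=0}^{N-1}e_i\,\rho\Big(\frac{t-t_0}{e_i}\Big).$$

The slope of $\chi_0$ on $I$ is one, and $\sup|\chi_0|\le Cd^*/N$. Thus its slopes on the preceding gaps, and its values at the first points, are all $O(1/N)$. Moreover,

$$N|\hat\chi_0(\nu)|\le C\sum_ie_i^2(1+e_i|\nu|)^{-3}\le C\min\{(d^*)^2,\ \nu^{-2},\ d^{-1}|\nu|^{-3}\}.$$

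Use these three bounds on $|\nu|\le1/d^*$, on $1/d^*<|\nu|\le1/d$, and on $|\nu|>1/d$, respectively. This gives

$$\|\chi_0\|_{3/2}^2\le CN^{-2}[1+\log(d^*/d)]\le C/N .$$

It remains to remove the unwanted slopes and values. Fix a smooth $H$ equal to zero on $(-\infty,0]$ and one on $[1,\infty)$. For a preceding gap $[t',t'+d']$ in cluster $l$, let

$$\gamma(t)=\omega_l(t)\,d'H\big((t-t')/d'\big).$$

This function has slope one on that gap, slope zero on every other short gap, and value zero at every first point. Also,

$$\|\gamma\|_{3/2}^2\le\|\gamma\|_1\|\gamma\|_2\le C(d')^{1/2}(d')^{-1/2}=C .$$

The function $\omega_l$ has slope zero on all short gaps. It equals one at the first point of cluster $l$ and zero at the other first points. Subtracting from $\chi_0$ at most $k$ of these functions, with coefficients $O(1/N)$, produces the required $\chi$.

Apply (12) to the slope on $I$ minus any linear combination of the preceding coordinates. Its variance is at least $C^{-1}\kappa N$. After normalization by $\sqrt{\kappa\Lambda}$, the conditional variance of the $i$th slope in our order is therefore at least

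$$C^{-1}\frac{\log(d^*/d)}{\Lambda}=C^{-1}(v_{(i)}-v_{(i-1)}).$$

Multiplying these bounds proves the lemma. ∎
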